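# THE PRICE OF ORDER INVARIANCE IN CAUSAL LINEAR ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One layer of causal linear attention ignores the order of its demonstrations, while a deeper stack usually does not. We ask what a deep network must give up if its weights are chosen to suppress this dependence, and we answer exactly for prefix-normalized attention. Expressivity is measured by *many-body order*, the degree of the long-context prediction as a polynomial in the distribution of demonstrations. Suppose a depth-$L$ network has ordering spread at most $k^{-a+o(1)}$ on $k$ demonstrations, for an integer $a\ge1$. Over all widths, head counts, embeddings and weights, its largest possible order is $(2a+1)3^{L-a-1}$ for $a\le\lceil L/2\rceil$, and it drops to $L$ for every larger $a$ (Theorem 3). The drop occurs at the same point when orderings are random (Theorem 4). A network with zero spread returns exactly what its weights would return if each demonstration were encoded alone (Theorem 2). Consequently, in-context least squares with condition number $\kappa$ and fixed accuracy takes $\Theta(\sqrt\kappa)$ layers under exact invariance, but only $\Theta(\log\kappa)$ layers if any fixed inverse-polynomial spread is allowed (Corollary 5).

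## 1 INTRODUCTION

In-context learning (ICL) is sensitive to the order of the demonstrations (Lu et al., 2022). Anonymous (2027) studies this sensitivity in causal linear attention with prefix normalization $1/t$. That paper finds no ordering effect at depth one, and comparable effects in trained and untrained deeper networks. It also shows that the sensitivity of one example generically depends on the others, which it calls a many-body component. Its generalization bounds depend on the weights through their norms, so they cannot tell whether special weights cancel the ordering effect, or at what cost.

We show that cancellation is possible at every depth and that the cost is many-body interaction. Unrestricted, $L$ layers compute statistics that couple $(3^L-1)/2$ demonstrations at a time. If the spread over orderings must decay like $k^{-a}$, up to logarithms, the maximum is

$$
N(L,a)=\begin{cases}(3^L-1)/2, & a=0,\\ (2a+1)\,3^{L-a-1}, & 1\le a\le\lceil L/2\rceil,\\ L, & a>\lceil L/2\rceil.\end{cases}\tag{1}
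$$

Each additional power of $1/k$ costs roughly one layer until half the depth is used. After that the exponential growth is lost at once. Eight layers reach order 243 with spread $k^{-4+o(1)}$, but only order 8 with spread $k^{-4.01}$ (Table 1).

Table 1: The frontier $N(L,a)$.

| | $a=0$ | $a=1$ | $a=2$ | $a=3$ | $a=4$ | $a\ge5$ |
|---|---|---|---|---|---|---|
| $L=2$ | 4 | 3 | 2 | 2 | 2 | 2 |
| $L=3$ | 13 | 9 | 5 | 3 | 3 | 3 |
| $L=5$ | 121 | 81 | 45 | 21 | 5 | 5 |
| $L=8$ | 3280 | 2187 | 1215 | 567 | 243 | 8 |

The main difficulty is that order-dependent hidden states might cancel in the output through a nonlinear identity. We rule this out. The normalizers $1/t$ and $1/(t+1)$ have different poles, and this forces reorderings of a fixed prefix to probe every available direction of the state space. Small spread then becomes a vanishing condition on a polynomial of degree at most $L$.

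**Contributions.** We give (i) a bound showing that reorderings detect every polynomial dependence on the order-dependent part of the state (§4.1); (ii) a classification of the invariant networks (§4.2); (iii) the frontier (1), including the exact class of prediction rules available at each point (§4.3); (iv) an extension to random orderings (§4.4); and (v) the exact depth of in-context least squares at each level of invariance (§5.2).

## 2 Related Work

**Ordering effects and position bias.** Anonymous (2027) bounds the influence of each slot by counting causal paths, and Chowdhury (2026) computes it for uniform attention. Xiang (2026) bounds the influence of a fixed prefix in softmax transformers by $O((\ln k)^{L-1}/k)$ and attains this rate in a linear model. Duerinckx et al. (2026) and Huan & Yuan (2026) derive continuum limits of causal attention, of which our Lemma 8 is an elementary analogue. These works give upper bounds or analyze particular models. We give lower bounds on the spread of *every* network that computes a given rule.

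**Depth and masking.** Depth permits Newton-type iterations for regression (Fu et al., 2024). Gatmiry et al. (2024) prove depth lower bounds of $\Omega(\log\kappa)$ for general weights and $\Omega(\sqrt\kappa)$ for a restricted weight pattern. In the causal model, with noisy labels, we obtain the larger bound for arbitrary weights from invariance alone. Ding et al. (2024) separate causal from unmasked attention for one weight construction, and Kozachinskiy et al. (2026) separate them under a size limit. Our separation needs neither restriction.

**Invariant ICL.** Ratner et al. (2023) and Cai et al. (2023) encode parts of the prompt independently. Fang et al. (2025) argue that demonstrations should also interact, and redesign the attention pattern to combine interaction with invariance. Xiang et al. (2024) keep the causal mask and train for consistency. Theorem 2 shows that, in our model, exact invariance under the unchanged mask reproduces independent encoding.

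**Tools.** Comparing extreme poles is a classical device in symbolic summation (Abramov, 1971). A related independence theorem for harmonic sums is due to Ablinger & Schneider (2018). Heo et al. (2026) use Lie algebras to study how depth helps on order-*sensitive* tasks. Our construction borrows the idea of higher-order orthogonality (Mackey et al., 2018), which makes an estimator insensitive to errors in auxiliary estimates. Counting zeros on secant lines, as in Appendix C.2, is standard in algebraic geometry. The case $a=0$ of (1) is the usual degree count, included for comparison.

## 3 Preliminaries and Problem Formulation

**Model and prompt.** A prompt is a word $w=z_1\cdots z_k$ of demonstrations followed by a query $x$. A bounded, position-independent embedding $\phi$ gives the vectors $h_t^{(0)}$ for $1\le t\le k+1$. The layers are

$$
h_t^{(l)}=h_t^{(l-1)}+\frac1t\sum_{s=1}^t\sum_i\big\langle W_Q^{l,i}h_t^{(l-1)},W_K^{l,i}h_s^{(l-1)}\big\rangle\,W_V^{l,i}h_s^{(l-1)},\qquad 1\le l\le L.\tag{2}
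$$

This is the layer of Anonymous (2027), with any finite number of heads $i$. The prediction $f(w;x)$ is a linear functional of $h_{k+1}^{(L)}$. The network is fixed as $k$ grows. Constants $C$ may depend on the network and change from line to line, and $\tilde O$ hides powers of a logarithm.

**Ordering spread.** Write $w\sim w'$ if $w'$ is a reordering of $w$, and set

$$
\Delta_k=\sup\{|f(w;x)-f(w';x)| : |w|=k,\ w\sim w',\ x\text{ a query}\}.
$$

The network has *decay* $b$ if $\Delta_k\le k^{-b+o(1)}$, and decay $\infty$ if $\Delta_k=0$ for all $k$. Hidden states are bounded uniformly over prompts, by induction on $l$, so every network has decay $0$.

**Many-body order.** The *rule* $F(\mu,x)$ of a network is the almost sure limit of $f(w;x)$ for i.i.d. demonstrations from a finitely supported law $\mu$. Appendix C.1 shows that the limit exists and has the form

$$
F(\mu,x)=\sum_{|\gamma|\le N}\chi_\gamma(x)\Big(\int\psi\,d\mu\Big)^{\gamma},\tag{3}
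$$

where $\gamma$ is a multi-index, $\psi$ is a bounded map into some $\mathbb R^p$, and the $\chi_\gamma$ are bounded. The *order* of $F$ is the least $N$ admitting such a representation. A rule of order $N$ is an average over $N$-tuples of demonstrations.

**Problem.** For each $L$ and $b$, determine the rules of the depth-$L$ networks with decay $b$.

## 4 The Invariance–Expressivity Frontier

§4.1 describes what reorderings do to the network's state. §4.2 applies this to exact invariance, §4.3 to polynomial decay, and §4.4 to random orderings.

### 4.1 Reorderings Probe Every Direction

Fix a query $x$ and a finite alphabet $\mathcal C$ of demonstrations. Let $\delta_c\in\mathbb R^{\mathcal C}$ be the unit vector of $c$. The *state* $A(t)$ has blocks

$$
A^0(t)=\frac1t\sum_{s\le t}\delta_{z_s},\qquad A^l(t)=\frac1t\sum_{s\le t}h_s^{(l-1)}h_s^{(l-1)\top}\quad(1\le l\le L).
$$

Let $\pi$ extract block $0$, and put $S(w)=kA(k)$. Equation (2) reads $h_t^{(l)}=(I+\mathcal L_l(A^l(t)))h_t^{(l-1)}$ with $\mathcal L_l$ linear. Hence

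$$
tA(t)=(t-1)A(t-1)+u_{z_t}(A(t))\tag{4}
$$

for polynomial maps $u_c$. These maps are *triangular*: blocks $0$ and $1$ of $u_c$ are constant, and block $l$ depends only on blocks $1,\dots,l-1$, with degree at most two in each.

Let $\tau=1/(k+1)$. The query attends to itself as well, so its update is $h\mapsto h+\mathcal L_l(\tau S^l(w)+\tau hh^\top)h$. Therefore

$$
f(w;x)=P(\tau S(w),\tau),\qquad \deg P\le M:=(3^L-1)/2,\tag{5}
$$

for a polynomial $P$ independent of $k$. The polynomial $P_0=P(\cdot,0)$ ignores block $0$ and is affine in each other block. In particular, $\deg P_0\le L$.

For $\mu$ in the hyperplane $H=\{\sum_c\mu_c=1\}$, the triangular map $u_\mu=\sum_c\mu_cu_c$ has a unique fixed point $G(\mu)$. It satisfies $\pi G(\mu)=\mu$, and its block $l\ge1$ is a polynomial in $\mu$ of degree at most $3^{l-1}$. Fix a letter $o$ and set

$$
g=G(\delta_o),\qquad v_c(y)=u_c(g+y)-g,\qquad\text{so that } v_o(0)=0.
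$$

Let $V$ be the smallest linear subspace with $v_c(V)\subseteq V$ for all $c$. Put $X=g+V$ and $V_0=V\cap\ker\pi$. Every $A(t)$ and every $G(\mu)$ lies in $X$, because each is reached by finitely many iterations of a triangular map that preserves $X$. Thus reordering moves $S(w)$ only along $V_0$. The following is a strong converse.

**Proposition 1 (Probing).** *For every $B$ there are a word $w_0$ and a constant $C$ such that, for every suffix $s$ and every polynomial $Q$ of degree at most $B$, with $k=|w_0s|$,*

$$
\sup_{e\in V_0,\ \|e\|\le1}|Q(S(w_0s)+e)|\le C(\ln k)^C\max_{w\sim w_0}|Q(S(ws))|.
$$

The proof is in Appendix A. Take $B=M$ and $Q(S)=P(\tau S,\tau)-f(w_0s;x)$. The coefficients of a univariate polynomial of degree at most $M$ are bounded by a constant times its supremum on $[-1,1]$. So for unit $e\in V_0$ and $j\ge1$,

$$
\tau^j\,\big|(\partial_e^jP)(\tau S(w_0s),\tau)\big|\le C(\ln k)^C\Delta(s),\tag{6}
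$$

where $\Delta(s):=\max_{w\sim w_0}|f(ws;x)-f(w_0s;x)|\le\Delta_k$.

### 4.2 The Invariant Networks

Define $f^{\rm par}$ from the same weights as follows. Run each demonstration alone, at position one. Then let the query attend to these $k$ separately computed sets of keys and values, and to itself, with normalization $1/(k+1)$.

**Theorem 2 (Rigidity).** *Every network satisfies exactly one of the following.*

*(i) $f=f^{\rm par}$ on all prompts, and so $\Delta_k=0$ for all $k$.*

*(ii) $\Delta_k\ge k^{-M}(\ln k)^{-C}$ for some $C$ and all large $k$.*

Thus invariance at infinitely many lengths, or spread smaller than every inverse power of $k$, implies that attention between demonstrations can be deleted without changing any prediction. The proof is in Appendix B.

### 4.3 The Exact Frontier

**Theorem 3 (Frontier).** *Let $L\ge1$, $b\in[0,\infty]$ and $a=\lceil b\rceil$.*

*(i) The rule of every depth-$L$ network with decay $b$ has order at most $N(L,a)$.*

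*(ii) Every function (3) with $N\le N(L,a)$ is the rule of a depth-$L$ network with decay $b$. One can take $\Delta_k=\tilde O(k^{-a})$ if $a\le\lceil L/2\rceil$, and $\Delta_k=0$ otherwise.*

*Proof sketch (Appendices C and D).* By (6), the derivatives of $P_0$ along $V_0$ of orders $1,\dots,a-1$ vanish at long-context states. Since $P_0$ is affine in each block, the new statistics formed in the last $a-1$ layers can only correct errors and cannot raise the order. If $2(a-1)>L-1$, the first derivatives must also vanish on every line through two states $G(\mu)$, and this forces order at most $L$. For (ii), telescoping sums track high-degree monomials to error $\tilde O(1/k)$. The query then cancels these errors through order $a-1$, using products of at most $2a-1$ factors.

**Remark 1 (Fixed preambles).** Theorem 3 also holds when a fixed, unpermuted preamble precedes the demonstrations. This includes a beginning-of-sequence token, which gives the network access to $1/t$. Appendix A works from any fixed initial time and state, and a preamble changes neither the limits in Appendix C nor the error rates in Appendix D.

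### 4.4 Random-Ordering Extension

Let $\bar\Delta_k(\mu,x)=\mathbb E|f(w;x)-f(w^\sigma;x)|$, where $w$ consists of $k$ i.i.d. draws from $\mu$ and $\sigma$ is a uniform permutation.

**Theorem 4 (Random orderings).** *Let $0<b<\infty$ and $a=\lceil b\rceil$. Suppose $\bar\Delta_k(\mu,x)\le k^{-b+o(1)}$ for each finitely supported $\mu$ and each $x$. Then the rule has order at most $L$ if $a>\lceil L/2\rceil$, and less than $\frac32N(L,a)$ otherwise.*

Passing from worst-case to random orderings therefore gains at most a factor $3/2$ in order and leaves the threshold in place. The proof is in Appendix C.4.

## 5 WORKED INSTANCES

This section evaluates the theorems on two examples. We report no experiments.

### 5.1 Cancellation in Three Layers

Let $m_t$ be the running mean of a scalar feature $\psi$, and let $y_n$ be the running mean of $n\psi(z_t)m_t^{n-1}-(n-1)m_t^n$. Layers 1, 2 and 3 can form $m$, $y_2$ and $y_3$ respectively. The errors $\epsilon_n=y_n-m^n$ depend on the ordering and are $\tilde O(1/k)$, by (9) below. Three layers can output

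$$
2m^2y_3-2y_2y_3+my_2^2=m^5+m\epsilon_2^2-2\epsilon_2\epsilon_3.
$$

This rule has order 5 and spread $\tilde O(k^{-2})$. By Theorem 3, no three-layer network computes it with decay greater than 2, and none reaches order 6 with decay greater than 1.

### 5.2 Depth of In-Context Least Squares

Fix $\kappa>1$, $\varepsilon\in(0,1)$ and $d_x\ge1$. Demonstrations are pairs $(x,y)\in\mathbb R^{d_x}\times\mathbb R$ with $\|x\|^2\le\kappa d_x$ and $|y|\le1$. Queries lie in the unit ball. Put $\Sigma_\mu=\mathbb E_\mu xx^\top$ and $\beta_\mu=\Sigma_\mu^{-1}\mathbb E_\mu xy$. Call a rule *$\varepsilon$-accurate* if $|F(\mu,x)-\langle\beta_\mu,x\rangle|\le\varepsilon\|\beta_\mu\|$ for all queries, whenever $I\preceq\Sigma_\mu\preceq\kappa I$.

**Corollary 5 (Exact depth).** *The least depth of a network with decay $b$ and an $\varepsilon$-accurate rule is the least $L$ such that*

$$
N(L,\lceil b\rceil)\ \ge\ N^\star:=\left\lceil \operatorname{arccosh}(1/\varepsilon)\Big/\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right\rceil .
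$$

*It equals $N^\star$ under exact invariance, and is $\Theta(\min\{N^\star,\ 1+b+\ln N^\star\})$ in general.*

The proof is in Appendix E.

Table 2: Least depth at $\kappa=10^4$ and $\varepsilon=10^{-3}$, where $N^\star=381$.

| Decay $b$ | 0 | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Depth | 7 | 7 | 7 | 8 | 10 | 19 | 381 |

## 6 CONCLUSION

In prefix-normalized causal linear attention, many-body order above $L$ forces ordering effects, and (1) gives their best possible decay exponent. The results concern fixed weights and growing context, so they give no numerical guarantee at a small length such as $k=5$. They assume a linear readout and no feed-forward blocks or positional encodings. The impossibility statements cover the single-head layer of Anonymous (2027), while the constructions use a width and head count that depend on the target rule, though not on $k$. The exact single-head frontier and a softmax counterpart remain open.

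## A Proof of Proposition 1 (Probing)

The proof has three parts. The Lie algebra generated by reorderings does not depend on the position at which they occur. It contains all translations along $V_0$. Finally, a suffix distorts these translations by at most a power of $\ln k$.

### A.1 Updates and Loops

For a word $w$ of length $t$, put $Y(w)=S(w)-tg$. Let $\Psi_{c,\tau}$ be the inverse of $y\mapsto y-v_c(\tau y)$. By triangularity it is polynomial in $(y,\tau)$. By (4), appending $c$ at position $t$ applies $\Psi_{c,1/t}$ to $Y$. Let $T_c(\tau)Q=Q\circ\Psi_{c,\tau}$ be the induced operator on polynomials. Then $T_c(0)$ is translation by $v_c(0)$, and $T_o(0)=I$.

Give the coordinates in block $0$ weight $1$, and those in block $l\ge1$ weight $3^{l-1}$. Each component of $v_c$ has weighted degree below the weight of its coordinate. Hence $T_c(\tau)-I$ strictly lowers weighted degree.

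The derivations of the polynomial ring that strictly lower weighted degree form a finite-dimensional nilpotent Lie algebra $\mathfrak n$ of vector fields. We use two standard facts. The logarithm maps the group of ring automorphisms $T$ for which $T-I$ lowers weighted degree bijectively onto $\mathfrak n$. In these coordinates, multiplication is the finite Baker–Campbell–Hausdorff series. Both facts also hold over $\mathbb R(t)$.

Write $\log T_c(\tau)=\sum_j\tau^jX_{j,c}$, a finite sum, and let $\mathfrak g\subseteq\mathfrak n$ be generated by all $X_{j,c}$. If $v_{j,c}$ is the homogeneous part of $v_c$ of ordinary degree $j$, then

$$
X_{j,c}=v_{j,c}+(\text{a vector field of ordinary degree}<j).\tag{7}
$$

To see this, give $y$ degree $1$ and $\tau$ degree $-1$, so that $v_c(\tau y)$ has degree $0$. The operator $R=I-T_c(\tau)^{-1}$ lowers this degree by at least one. Applying $\log T_c=R+R^2/2+\cdots$ to the coordinate functions gives $v_c(\tau y)$ plus terms of negative degree, which is (7).

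For $w=c_1\cdots c_m$, set

$$
T_w(t)=T_{c_1}\big(\tfrac1{t+1}\big)\cdots T_{c_m}\big(\tfrac1{t+m}\big).
$$

This is composition with the map that appends $w$ after position $t$. A *loop* is an operator $T_w(t)T_{w'}(t)^{-1}$ with $w\sim w'$. Treat $t$ as an indeterminate, and let $\mathfrak h(t)\subseteq\mathfrak g\otimes\mathbb R(t)$ be the Lie algebra over $\mathbb R(t)$ generated by the logarithms of all loops.

**Lemma 6 (Loops do not depend on position).** *There is an ideal $\mathfrak h$ of $\mathfrak g$ with $\mathfrak h(t)=\mathfrak h\otimes\mathbb R(t)$. For each large integer $t$, the logarithms of the loops evaluated at $t$ generate $\mathfrak h$ over $\mathbb R$.*

*Proof.* Prepending the same letter $c$ to both words conjugates a loop. Thus $\operatorname{Ad}T_c(1/t)\,\mathfrak h(t)\subseteq\mathfrak h(t-1)$. The two spaces have the same dimension $m$, so

$$
\mathfrak h(t-1)=\operatorname{Ad}T_c(1/t)\,\mathfrak h(t).\tag{8}
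$$

Assume $m>0$, since otherwise there is nothing to prove. Order the monomial basis of $\mathfrak n$ by the amount by which each element lowers weighted degree. In this basis $\operatorname{Ad}T_o(\tau)$ is lower unitriangular. So is its $m$-th exterior power $\Lambda(\tau)$, in lexicographic order. The matrix $\Lambda$ is polynomial in $\tau$, and $\Lambda(0)=I$.

Let $\omega(t)$ be the Plücker vector of $\mathfrak h(t)$, scaled so that its first nonzero coordinate is $1$. A lower unitriangular matrix preserves that coordinate, so (8) gives $\omega(t-1)=\Lambda(1/t)\omega(t)$.

We show by induction that all coordinates of $\omega$ are constant. If those before $\omega_i$ are constant, then

$$
\omega_i(t-1)-\omega_i(t)=p(1/t)
$$

for a polynomial $p$ with $p(0)=0$. Suppose $\omega_i$ has a pole in $\mathbb C$. Let $t_-$ and $t_+$ be the leftmost and rightmost poles in its class modulo $\mathbb Z$. The left side then has poles at the distinct points $t_-$ and $t_++1$, whereas the right side has at most one pole. So $\omega_i$ is a polynomial. Its difference tends to zero at infinity, so it is constant.

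Hence $\mathfrak h(t)=\mathfrak h\otimes\mathbb R(t)$ for a real subspace $\mathfrak h\subseteq\mathfrak g$. By (8), $\mathfrak h$ is preserved by $\operatorname{Ad}T_c(\tau)$ identically in $\tau$. It is therefore preserved by the logarithm $\sum_j\tau^j\operatorname{ad}X_{j,c}$ and by each coefficient, so it is an ideal.

Finally, finitely many iterated brackets of loop logarithms form a basis of $\mathfrak h(t)$. Their determinant against a basis of $\mathfrak h$ is a nonzero rational function, and so is nonzero at all large integers. ∎

**Lemma 7 (Loops generate translations).** *For every $e\in V_0$, the constant vector field $\partial_e$ lies in $\mathfrak h$.*

*Proof.* Let bars denote images in the group $\exp(\mathfrak g/\mathfrak h)$, where all loops are trivial. The reordering $co\sim oc$ at positions $t$ and $t+1$ gives

$$
\bar T_o(\tfrac1t)^{-1}\,\bar T_c(\tfrac1t)=\bar T_c(\tfrac1{t+1})\,\bar T_o(\tfrac1{t+1})^{-1}.
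$$

In logarithmic coordinates, the left side is polynomial in $1/t$ and the right side is polynomial in $1/(t+1)$. They have no common pole, so both equal their value at infinity, $\bar T_c(0)$. Thus

$$
\bar T_c(\tau)=\bar T_o(\tau)\bar T_c(0)=\bar T_c(0)\bar T_o(\tau).
$$

Translations commute with each other, so each $\bar T_c(0)$ commutes with every $\bar T_{c'}(\tau)$. Taking logarithms gives $[\partial_{v_c(0)},\mathfrak g]\subseteq\mathfrak h$.

Put $U=\{y:\partial_y\in\mathfrak h\}$ and $U'=U+\operatorname{span}\{v_c(0):c\in\mathcal C\}$. For $y\in U'$ we have $[\partial_y,\mathfrak g]\subseteq\mathfrak h$. For $j\ge1$, (7) then gives

$$
j!\,\partial_{v_{j,c}(y)}=(\operatorname{ad}\partial_y)^jX_{j,c}\in\mathfrak h .
$$

So $v_c(y)\in v_c(0)+U\subseteq U'$. By minimality, $V\subseteq U'$.

Loops fix the block-$0$ coordinates, so $U\subseteq\ker\pi$. The vectors $\pi v_c(0)=\delta_c-\delta_o$ for $c\ne o$ are independent, and $v_o(0)=0$. Hence $U'\cap\ker\pi=U$, and $V_0\subseteq U$. ∎

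### A.2 Proof of Proposition 1

On words of a given length, $S$ and $Y$ differ by a fixed vector. It therefore suffices to prove the proposition with $Y$ in place of $S$. Let $\mathcal P$ be the space of polynomials of weighted degree at most $3^{L-1}B$. It is finite-dimensional, contains $Q$, and is preserved by every $T_c(\tau)$.

*Step 1 (choice of prefix).* For a vector $n$ of letter counts, let $J_n\subseteq\mathcal P$ consist of the polynomials that vanish at $Y(w)$ for every word $w$ with counts $n$. If $s$ has counts $n'$, then

$$
T_s(|n|)J_{n+n'}\subseteq J_n .
$$

Choose $n_0$ minimizing $\dim J_n$. For $n\ge n_0$ coordinatewise, this inclusion is an equality. Enlarge $n_0$ so that $t_0=|n_0|\ge3$ and Lemma 6 applies at all $t\ge t_0$. Let $w_0$ have counts $n_0$.

For $n\ge n_0$, every loop at $|n|$ preserves $J_n$. So do the logarithms of the loops, and hence so does $\mathfrak h$. By Lemma 7, $J_n$ is invariant under translation along $V_0$.

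*Step 2 (transport to the prefix).* Fix a complement of $J_{n_0}$ in $\mathcal P$. On this complement, $Q_1\mapsto\max_{w\sim w_0}|Q_1(Y(w))|$ is a norm. Let $\Psi_s$ be the map that appends $s$ after position $t_0$. Decompose $Q\circ\Psi_s=Q_1+Q_2$, with $Q_1$ in the complement and $Q_2\in J_{n_0}$.

By Step 1, $Q_2\circ\Psi_s^{-1}\in J_{n_0+n'}$, and this polynomial vanishes on $Y(w_0s)+V_0$. With $y'=\Psi_s^{-1}(Y(w_0s)+e)$, equivalence of norms gives

$$
|Q(Y(w_0s)+e)|=|Q_1(y')|\le C(1+\|y'\|)^C\max_{w\sim w_0}|Q(Y(ws))|,
$$

where $C$ does not depend on $s$ or $Q$.

*Step 3 (size of $y'$).* Let $Y_t$ be the trajectory of $w_0s$. Let $Y_t+E_t$ be the backward trajectory with $E_k=e$, so that $y'=Y_{t_0}+E_{t_0}$. Then

$$
E_{t-1}=E_t-\big[v_{z_t}((Y_t+E_t)/t)-v_{z_t}(Y_t/t)\big].
$$

The vectors $Y_t/t$ are uniformly bounded. Suppose the blocks of $E_t$ below $l$ are bounded by $K\ge1$ for $t_0\le t\le k$. Block $l$ of the bracket is then at most $CK^C/t$, so block $l$ of $E_t$ is at most $1+CK^C\ln k$. Induction on $l$ gives $\|y'\|\le C(\ln k)^C$. ∎

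## B Proof of Theorem 2 (Rigidity)

Fix $\mathcal C$ and $x$. For $E\in V_0$, $k=\sum_cn_c$ and $\tau=1/(k+1)$, define

$$
R(n,E)=(k+1)^M\,P\Big(\tau\Big[\sum_cn_cG(\delta_c)+E\Big],\tau\Big).
$$

By (5), $R$ is a polynomial in $(n,E)$. By (4), the one-letter word $c$ has state $G(\delta_c)$. So if $w$ has counts $n$,

$$
f^{\rm par}(w;x)=\tau^MR(n,0),\qquad f(w;x)=\tau^MR(n,E_w),
$$

where $E_w=S(w)-\sum_cn_cG(\delta_c)\in V_0$. If $R$ is independent of $E$ for every $\mathcal C$ and $x$, then (i) holds.

Otherwise, fix $\mathcal C$ and $x$ for which $R$ has degree $j\ge1$ in $E$. For some unit $e\in V_0$, the derivative $\partial_e^jR$ is a nonzero polynomial $p(n)$ in $n$ alone. Let $n_0$ be the counts of $w_0$. By (6), for every integer vector $n\ge n_0$,

$$
|p(n)|\le C(k+1)^M(\ln k)^C\Delta_k .
$$

Choose an integer vector $n_1\ge n_0$ with $p(n_1)\ne0$. The polynomial $i\mapsto p(n_1+i\delta_o)$ is nonzero, so it is bounded away from zero for large $i$. These counts cover all large lengths, which proves (ii) after enlarging $C$. ∎

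## C Proofs of Theorems 3(i) and 4 (Bounds on the Order)

### C.1 Long-Context States

Let $\nu$ be a step function from $(0,1]$ to the probability vectors on $\mathcal C$. A sequence of words of lengths $k\to\infty$ has *profile* $\nu$ if, for each $c$, the measure with mass $1/k$ at each $t/k$ with $z_t=c$ converges weakly to $\nu_c(\theta)\,d\theta$.

An i.i.d. sequence has a constant profile almost surely. Any words with convergent letter frequencies can be reordered to have a constant profile: give the $j$-th of the $n_c$ copies of $c$ the key $j/n_c$, and sort. Concatenating such words realizes every step profile. Changing a bounded number of letters does not affect the profile.

**Lemma 8 (Limit).** *Along words of profile $\nu$, $A(\lceil\theta k\rceil)\to\bar A(\theta)$ locally uniformly on $(0,1]$, where $\bar A$ is the unique bounded solution of*

$$
\theta\bar A(\theta)=\int_0^\theta u_{\nu(\eta)}(\bar A(\eta))\,d\eta .
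$$

*Proof.* Triangularity determines $\bar A$ block by block, and each block is continuous. Assume convergence for the blocks below $l$. By (4), block $l$ of $\lceil\theta k\rceil A(\lceil\theta k\rceil)/k$ equals $k^{-1}\sum_{t\le\lceil\theta k\rceil}u^l_{z_t}(A(t))$. Positions $t\le\epsilon k$ contribute $O(\epsilon)$. The remaining terms converge to the corresponding integral, by the induction hypothesis and weak convergence. The convergence of these sums is uniform in $\theta$ because each summand is $O(1/k)$. ∎

The constant profile $\mu$ gives $\bar A=G(\mu)$. Suppressing $x$, we obtain

$$
F(\mu)=P_0(G(\mu)),
$$

which extends $F$ to a polynomial on $H$ of degree at most $\sum_l3^{l-1}=M$.

Blocks $1,\dots,L$ of $G(\mu)$ are polynomials in $\int\phi\phi^\top d\mu$, and these polynomials do not depend on the alphabet. Choose $\mathcal C$ so that its matrices $\phi\phi^\top$ form an affine basis for those of all demonstrations, and let $\psi(z)\in H$ be the barycentric coordinates. Then $\psi$ is bounded and $F(\mu,x)=P_0(G(\int\psi\,d\mu))$ for every $\mu$, with coefficients linear in $\phi(x)$. This proves (3). It also shows that, to bound the order, it suffices to bound $\deg F$ on $H$ for each $\mathcal C$ and $x$.

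The cases $a=0$ and $L=1$ follow. Assume from now on that $L\ge2$ and $0<b<\infty$, since decay $\infty$ implies every finite decay. Call $A\in X$ *flat* if

$$
P_0(A)=F(\pi A),\qquad \partial_e^jP_0(A)=0\quad\text{for all }e\in V_0,\ 1\le j<a .
$$

These are polynomial conditions on $A$.

**Lemma 9 (Flatness).** *If the network has decay $b$, then $\bar A(1)$ is flat for every step profile, and $G(\mu)$ is flat for every $\mu\in H$.*

*Proof.* Realize the profile by words that begin with $w_0$. Their states lie in $X$, and their predictions converge to $P_0(\bar A(1))$. After reordering to a constant profile, the predictions converge to $F(\pi\bar A(1))$. The two limits agree because $\Delta_k\to0$.

An integer $j<a$ satisfies $j<b$. Dividing (6) by $\tau^j$ and letting $k\to\infty$ therefore gives the derivative conditions. In particular $G(\mu)$ is flat on the simplex, and hence on all of $H$ by polynomiality. ∎

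### C.2 The Case $a>\lceil L/2\rceil$

Fix $e\in V_0$, and let $Q$ be the restriction of $\partial_eP_0$ to $X$. Its degree is at most $L-1$. The map $(\mu,E)\mapsto G(\mu)+E$ is a polynomial isomorphism from $H\times V_0$ to $X$. By flatness and polarization, $Q(G(\mu)+E)$ has no terms of degree below $a-1$ in $E$. Hence $Q$ vanishes to order at least $a-1$ at each $G(\mu)$, in all directions of $X$.

On the line through two distinct points $G(\mu)$ and $G(\mu')$, the polynomial $Q$ has at least $2(a-1)\ge L$ zeros, counted with multiplicity. So it vanishes on the whole line.

Fix $\mu,\mu'\in H$ and $\theta\in\mathbb R$, and put $\bar\mu=(1-\theta)\mu+\theta\mu'$. Consider the path

$$
\lambda\mapsto(1-\theta)\,G(\bar\mu+\lambda(\mu-\bar\mu))+\theta\,G(\bar\mu+\lambda(\mu'-\bar\mu)).
$$

Each of its points is a value of $G$ or lies on a line through two such values. Its block $0$ is always $\bar\mu$, so its velocity lies in $V_0$. Therefore $P_0$ is constant along the path. Comparing $\lambda=0$ with $\lambda=1$ gives

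$$
F((1-\theta)\mu+\theta\mu')=P_0\big((1-\theta)G(\mu)+\theta G(\mu')\big).
$$

The right side has degree at most $L$ in $\theta$. Thus $F$ has degree at most $L$ on every line, and $\deg F\le L$. ∎

### C.3 The Case $1\le a\le\lceil L/2\rceil$

Set $D_0=D_1=1$ and $D_l=2\cdot3^{l-2}$ for $l\ge2$. Then $D_1+\dots+D_l=3^{l-1}$. To obtain the exact constant, we replace $G$ by a family of flat points of lower degree.

**Lemma 10 (Low-degree flat points).** *If the network has decay $b$, there is a polynomial map $\Gamma:H\to X$ such that $\pi\Gamma(\mu)=\mu$, every $\Gamma(\mu)$ is flat, and block $l$ of $\Gamma$ has degree at most $D_l$.*

*Proof.* Use the profile equal to $\delta_o+\xi/\lambda$ on $(0,\lambda]$ and to $\delta_o$ on $(\lambda,1]$. Its overall letter frequencies are $\delta_o+\xi$. Expand $G(\delta_o+\xi)=g+\sum_{j\ge1}G_j(\xi)$ into homogeneous parts, and put $Z(\theta)=\theta(\bar A(\theta)-g)$. By Lemma 8,

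$$
Z(\lambda)=\sum_{j\ge1}\lambda^{1-j}G_j(\xi),\qquad Z'(\theta)=v_o(Z(\theta)/\theta)\quad(\theta>\lambda).
$$

We claim that $Z(\theta)$ is a polynomial in $Z(\lambda)$, $1/\lambda$, $\ln\lambda$, $1/\theta$ and $\ln\theta$, and that its block $l$ has degree at most $D_l$ in $Z(\lambda)$.

Blocks $0$ and $1$ are constant in $\theta$. For $l\ge2$, assume the claim for the earlier blocks. Since $v_o(0)=0$, the derivative of block $l$ is a combination of terms $\theta^{-i}(\ln\theta)^j$ with $i\ge1$. Each has an antiderivative that is polynomial in $1/\theta$ and $\ln\theta$. The degree in $Z(\lambda)$ is at most $2(D_1+\dots+D_{l-1})=D_l$. This proves the claim.

Write $Z(1)=\Phi(Z(\lambda);1/\lambda,\ln\lambda)$, and define the polynomial map

$$
\tilde\Gamma(\xi,p,q)=g+\Phi\Big(\sum_{j\ge1}p^{j-1}G_j(\xi);\,p,q\Big).
$$

By Lemma 9, $\tilde\Gamma(\xi,1/\lambda,\ln\lambda)$ is a flat point of $X$ with block $0$ equal to $\delta_o+\xi$, whenever $\delta_o+\xi/\lambda$ is a probability vector. For fixed $\lambda\in(0,1)$, these $\xi$ contain an open subset of $H-\delta_o$. The same polynomial conditions therefore hold for all $\xi$.

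No nonzero polynomial vanishes on the curve $(1/\lambda,\ln\lambda)$, so the conditions hold for all $(p,q)$ as well. Take $\Gamma(\delta_o+\xi)=\tilde\Gamma(\xi,0,0)=g+\Phi(G_1(\xi);0,0)$. Since $G_1$ is linear, the degree bounds follow. ∎

Now put $r=L-a\ge1$. Let $K\subseteq V_0$ consist of the vectors of $V$ whose blocks $0,\dots,r+1$ vanish. Only $a-1$ blocks vary along $K$, so $P_0$ has degree at most $a-1$ on $\Gamma(\mu)+K$. By flatness it is constant there.

Let $\Pi$ be a linear projection of $V$ with kernel $K$. Then

$$
F(\mu)=P_0\big(g+\Pi(\Gamma(\mu)-g)\big).
$$

The vector $\Pi y$ agrees with $y$ in blocks $0,\dots,r+1$ and is a linear function of those blocks. So block $l$ of the argument of $P_0$ has degree at most $\min(D_l,D_{r+1})$ in $\mu$. Since $P_0$ is affine in each block,

$$
\deg F\le D_1+\dots+D_r+aD_{r+1}=(2a+1)3^{r-1}=N(L,a).
$$

This completes the proof of Theorem 3(i). ∎

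### C.4 Proof of Theorem 4

Let $\mu$ have full support on $\mathcal C$. For a fixed permutation $\sigma_0$, the pair $(w^{\sigma_0},w^\sigma)$ has the same law as $(w,w^\sigma)$. The triangle inequality gives $\mathbb E|f(w;x)-f(w^{\sigma_0};x)|\le2\bar\Delta_k$.

The word $w$ begins with $w_0$ with a fixed positive probability. Conditioning on this event and summing over permutations of the prefix gives $\mathbb E\Delta(s)\le C\bar\Delta_k$ for an i.i.d. suffix $s$. By Markov's inequality and Lemma 8, we can choose deterministic suffixes with $\Delta(s)\le C\bar\Delta_k$ and $A(k)\to G(\mu)$. Then (6) shows that $G(\mu)$ is flat. By polynomiality this holds on all of $H$.

Appendix C.2 uses only this fact, which settles the case $a>\lceil L/2\rceil$. Otherwise, repeat the projection argument of Appendix C.3 with $G$ in place of $\Gamma$. Block $l$ now has degree at most $3^{l-1}$, so

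$$
\deg F\le\tfrac12(3^r-1)+a3^r<\tfrac32N(L,a).\qquad∎
$$

## D Proof of Theorem 3(ii) (Constructions)

### D.1 Available Features

A *feature* is a scalar computed at each position of a prompt. Let $\mathcal H_0$ be the bounded functions of the current token. Let $\mathcal A_l$ be the span of the running means of products of two elements of $\mathcal H_{l-1}$. Let $\mathcal H_l$ be the span of the products of an element of $\mathcal H_{l-1}$ and an element of $\mathcal A_l$. All these spaces contain $1$, and they increase with $l$.

Any finite subset of $\mathcal H_l$ is computed by a depth-$l$ network. Indeed, one head with scalar query, key and value multiplies a feature by the running mean of a product of two features. It writes the result to a fresh coordinate, and the residual connection preserves the others. In particular, a depth-$L$ network can output any element of the span of $\mathcal H_0\mathcal A_1\cdots\mathcal A_L$.

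Given (3), extend $\psi$ by zero to queries and $\chi_\gamma$ by zero to demonstrations. Let $\psi_t$ be the value of $\psi$ at position $t$, and let $m_t$ be its running mean. The coordinates of $m$ lie in $\mathcal A_1$, and $m_{k+1}$ does not depend on the ordering. It suffices to approximate each monomial $m^\gamma$ within the span of $\mathcal A_1\cdots\mathcal A_L$, then multiply by $\chi_\gamma$ and sum.

If $|\gamma|\le L$, then $m^\gamma$ itself lies in this span. This settles the case $a>\lceil L/2\rceil$ with $\Delta_k=0$.

For $a=0$, we claim that $\mathcal A_l$ contains a feature converging on i.i.d. demonstrations to any given monomial in $\int\psi\,d\mu$ of degree at most $3^{l-1}$. By induction, products in $\mathcal A_1\cdots\mathcal A_{l-1}$ reach degree $(3^{l-1}-1)/2$. Averaging two such products times a coordinate of $\psi$ proves the claim. The query changes each running mean by $O(1/k)$, and products over all $L$ layers reach degree $M$.

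### D.2 Tracking Monomials

**Lemma 11 (Tracking).** *For $l\ge1$ and $|\alpha|\le D_l$, there is $y_\alpha\in\mathcal A_l$ with $y_\alpha(t)=m_t^\alpha+\tilde O(1/t)$, uniformly over prompts.*

*Proof.* The case $l=1$ is exact. Let $l\ge2$ and $p(m)=m^\alpha$. For $t\ge2$ we have $m_t-m_{t-1}=(\psi_t-m_t)/(t-1)$. Taylor's theorem gives

$$
t\,p(m_t)-(t-1)\,p(m_{t-1})=p(m_t)+\langle\nabla p(m_t),\psi_t-m_t\rangle+O(1/t).\tag{9}
$$

The main term is a polynomial in $m_t$ of degree at most $2\cdot3^{l-2}$, with coefficients in $\mathcal H_0$. Split each monomial into two factors of degree at most $3^{l-2}=D_1+\dots+D_{l-1}$. By induction, each factor is approximated within $\tilde O(1/t)$ by an element of $\mathcal A_1\cdots\mathcal A_{l-1}$.

Let $y_\alpha$ be the running mean of the resulting approximation of the main term. The left side of (9) telescopes, and the errors sum to at most a power of $\ln t$. ∎

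### D.3 Cancelling the Tracking Errors

Let $L\ge2$ and $1\le a\le\lceil L/2\rceil$. (For $L=1$, the exact construction of Appendix D.1 applies.) Then $r=L-a\ge\max(1,a-1)$, and $N=N(L,a)=(a+\frac12)D_{r+1}$. Fix $\gamma$ with $|\gamma|\le N$.

*Step 1 (formal variables).* Treat the coordinates of $m$, and the $y_\alpha$ with $2\le|\alpha|\le N$, as independent variables. For $|\alpha|\le1$, set $y_\alpha=m^\alpha$. Give $y_\alpha$ weight $|\alpha|$, and call $\alpha$ *large* if $|\alpha|>D_{r+1}$.

For each $\alpha$ with $|\alpha|\ge2$, choose a unit multi-index $\iota\le\alpha$ and put

$$
\rho_\alpha=y_\alpha-m^{\iota}\,y_{\alpha-\iota}.
$$

Each $y_\alpha-m^\alpha$ is a linear combination of the $\rho_\beta$ with $|\beta|\le|\alpha|$, with coefficients polynomial in $m$. So $(m,\rho)$ is another system of coordinates, and the $\rho_\alpha$ generate the same ideal $\mathcal I$ as the $y_\alpha-m^\alpha$. The degree of a polynomial in the variables with large index is the same in both systems. Call it the *large degree*.

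*Step 2 (successive corrections).* We build polynomials $R_1,\dots,R_a$, homogeneous of weight $|\gamma|$, such that $R_j\equiv m^\gamma\pmod{\mathcal I^j}$ and $R_j$ has large degree at most $j-1$.

Since $N=\sum_{l=1}^L\min(D_l,D_{r+1})$, we can write $\gamma=\sum_l\gamma_l$ with $|\gamma_l|\le\min(D_l,D_{r+1})$. Take $R_1=\prod_ly_{\gamma_l}$.

Given $R_j$, its part of degree $j$ in $\rho$ is a linear combination of terms $m^\beta\rho_{\alpha_1}\cdots\rho_{\alpha_j}$. Each term has at most $j-1$ large indices $\alpha_i$. Form $R_{j+1}$ by subtracting from $R_j$ the same combination of the terms

$$
y_\beta\,\rho_{\alpha_1}\cdots\rho_{\alpha_j}.\tag{10}
$$

Since $y_\beta\equiv m^\beta\pmod{\mathcal I}$, we get $R_{j+1}\equiv m^\gamma\pmod{\mathcal I^{j+1}}$. Its large degree is at most $j$, and its weight is unchanged.

*Step 3 (fitting into $L$ layers).* Realize each $y_\alpha$ by the feature of Lemma 11 at the least possible $l$. It then lies in every later $\mathcal A_l$. The product $R_1$ lies in $\mathcal A_1\cdots\mathcal A_L$ by construction.

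Expand a term (10), where $j\le a-1$. Each monomial is a product of at most $a-1$ coordinates of $m$ and, after padding with $y_0=1$, exactly $a$ factors $y$. At most $a-1$ of these factors are large, and their weights sum to at most $N$. Assign the factors to layers as follows.

- The coordinates of $m$ go to layers $1,\dots,r$. This is possible because $r\ge a-1$.
- The lightest factor $y$ is not large, and goes to layer $r+1$.
- For $1\le i\le a-1$, the $i$-th heaviest factor goes to layer $L+1-i$. Its weight is at most $N/i\le3^{a-i}D_{r+1}=D_{L+1-i}$, because $i\,3^{a-i}\ge i+2(a-i)\ge a+1$.

Thus $R_a$ lies in the span of $\mathcal A_1\cdots\mathcal A_L$, and involves only variables $y_\alpha$ with $|\alpha|\le D_L$. Evaluate any other formal variable $y_\alpha$ at $m^\alpha$. Since $R_a-m^\gamma\in\mathcal I^a$, Lemma 11 shows that $R_a=m_{k+1}^\gamma+\tilde O(k^{-a})$ at the query. Summing over $\gamma$ gives, uniformly over prompts,

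$$
f(w;x)=\sum_\gamma\chi_\gamma(x)\,m_{k+1}^\gamma+\tilde O(k^{-a}).
$$

The main term is order-invariant and converges to (3). ∎

## E Proof of Corollary 5 (Least Squares)

We use Chebyshev's extremal theorem. Among polynomials $q$ of degree at most $N$ with $q(0)=1$, the least value of $\max_{[1,\kappa]}|q|$ is

$$
1\Big/\cosh\Big(N\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).
$$

This is at most $\varepsilon$ exactly when $N\ge N^\star$. By Theorem 3, it suffices to show that $N^\star$ is the least order of an $\varepsilon$-accurate rule.

*Upper bound.* Write the extremal polynomial of degree $N^\star$ as $q(\lambda)=1-\lambda p(\lambda)$. The rule that pairs the query with $p(\Sigma_\mu)\mathbb E_\mu xy$ has order at most $N^\star$. Its error is $|\langle q(\Sigma_\mu)\beta_\mu,x\rangle|\le\varepsilon\|\beta_\mu\|$.

*Lower bound.* Give $(x_1,y)$ the values $(1,\pm1)$ with probabilities $\theta/2\pm\eta/4$, and the values $(\sqrt\kappa,\pm1/\sqrt\kappa)$ with probabilities $(1-\theta)/2\pm\eta/4$. Let the other coordinates of $x$ be independent uniform signs. With $\lambda=\theta+(1-\theta)\kappa$,

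$$
\Sigma_\mu=\operatorname{diag}(\lambda,1,\dots,1),\qquad\beta_\mu=(\eta/\lambda,0,\dots,0).
$$

This law is affine in $(\lambda,\eta)$, and is a probability law for $\lambda\in(1,\kappa)$ and small $|\eta|$. At the query $(1,0,\dots,0)$, an $\varepsilon$-accurate rule of order $N$ is therefore a polynomial $F(\lambda,\eta)$ of degree at most $N$ with

$$
|F(\lambda,\eta)-\eta/\lambda|\le\varepsilon|\eta|/\lambda .
$$

Dividing by $|\eta|/\lambda$ and letting $\eta\to0$ shows that $q(\lambda)=1-\lambda\,\partial_\eta F(\lambda,0)$ is bounded by $\varepsilon$ on $[1,\kappa]$. It has degree at most $N$ and satisfies $q(0)=1$, so $N\ge N^\star$. The final sentence of the corollary follows from (1). ∎
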